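\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PA}{P_{\mathbb{A}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{Prime action-induced representations:\\ which subsystems smooth experiments identify}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Action-induced representations (AIRs) disentangle the degrees of freedom of a physical system through the experiments performed on it. Their guarantee presupposes a minimal AIR, in which every experiment reads a subset of the latent neurons, and even simple sets of experiments admit none. Here, we remove this presupposition for smooth invertible encoders and smooth experiments of constant rank, indexed by a finite or continuous set of actions. We prove that near every state the system splits into indecomposable (prime) blocks on which all experiments act separately, and that these blocks are unique up to order and isomorphism. We then determine which sets of blocks are recovered by every prime representation, local ones included: exactly those into which no continuous symmetry of the experiments can leak information from the other blocks. For finitely many experiments with generic laws, we find a sharp threshold. Once the experiments that see a subsystem only partially record, in total, more numbers about it than it has degrees of freedom, the subsystem has no minimal AIR, and every prime representation recovers it as one block. In particular, two experiments can identify any number of subsystems, although each outcome mixes all of them in an unknown way. Neither statistical independence nor sparsity is used.
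\end{abstract}

A recurring hope in machine learning for physics is that a network trained to predict experiments will discover the quantities in terms of which a physicist would describe them~\citep{iten,nautrup}. Observations alone do not single out such quantities~\citep{locatello}, so every guarantee rests on some additional structure.

One family of results assumes that each view of the system is an invertible function of a subset of the latent factors, and identifies the factors shared by several views~\citep{kugelgen,yao}. Another assumes that tasks or observed coordinates depend on few factors, and identifies the factors through sparsity~\citep{lachapelle,zheng,park}. Others rely on statistical independence~\citep{gresele}, or on restrictions on how different factors act on the observed coordinates~\citep{matthes}. In each case, the guarantee starts from the premise that a representation of the required kind exists.

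\citet{air} proposed an operational version of the problem, in which degrees of freedom are defined by the experiments themselves. In their \emph{minimal action-induced representations} (minAIRs), the outcome of each experiment is an invertible function of a subset of freely varying neurons. They proved that, for convex latent spaces, the neurons shared by several experiments carry the same information in all minAIRs. They also pointed out the limit of this approach: three experiments measuring a mass $m$, a charge $q$ and the ratio $q/m$ admit no minAIR, and two natural relaxations of the definition lose the theorem~\citep[Appendix~C]{air}. Guarantees for continuous actions were left open as well. This leaves a basic question: what does an arbitrary set of experiments disentangle?

Other fields suggest where to look. Independent subspace analysis replaces independent components by irreducible blocks, which always exist and are essentially unique in the linear setting~\citep{gutch}; irreducible blocks also appear in the work of \citet{matthes}. In quantum theory, subsystems can be defined by the accessible observables~\citep{zanardi}. Unique decomposition into indecomposable factors is known for modules of finite length (the Krull--Schmidt theorem, see \citealp{jacobson}), for complete simply connected Riemannian manifolds~\citep{derham}, and for several classes of singularities~\citep{ephraim,hauser}. A set of experiments is a different kind of object. Its level sets form a family of smooth foliations, or a web~\citep{blaschke}, with no linear, metric or algebraic structure.

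In this work, we answer the question for smooth experiments of constant rank and smooth invertible encoders. We replace single neurons by blocks, and let each action filter each block separately. We show that a finest such representation exists near every state, and that its blocks are unique up to isomorphism (Theorem~\ref{thm:unique}). We give a necessary and sufficient condition for a set of blocks to be recovered by all finest representations, including those defined on a small region only (Theorem~\ref{thm:ident}). Neither result restricts the number of actions. Finally, for finitely many actions and generic laws, we show that a subsystem loses its minAIR at a sharp threshold, and that beyond this threshold it is always recovered as a whole (Theorem~\ref{thm:generic}). The redundancy that obstructs minAIRs is thus itself a source of identifiability.

We present the framework and these three theorems in Section~\ref{sec:theory}. Section~\ref{sec:blend} introduces the main tool, which turns a map that blends two states into an exact splitting of the system. In Section~\ref{sec:examples} we work out an abstract, a classical and a quantum experiment. The proofs of the theorems are given in the appendices.

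\section{Theory of prime action-induced representations}\label{sec:theory}

We consider a connected $d$-dimensional manifold $X$ of states and a set $\PA$ of allowed actions or action combinations, which may be infinite. Throughout, smooth means $C^\infty$.

\begin{example}\label{ex:data}
Consider $N$ particles with masses $m_i>0$ and charges $q_i>0$. In suitable units, three experiments respond to the weights $m_i$, the electric forces $q_i$, and the electric accelerations $q_i/m_i$. The apparatus does not report these numbers particle by particle. It returns
\[
y_1=\phi_1(m_1,\dots,m_N),\qquad y_2=\phi_2(q_1,\dots,q_N),\qquad y_3=\phi_3(q_1/m_1,\dots,q_N/m_N),
\]
where the $\phi_A$ are unknown smooth embeddings, such as detector images. Do these data reveal that there are $N$ particles? Do they reveal the individual particles?
\end{example}

\begin{definition}\label{def:system}
A \emph{system} is a manifold $X$ together with smooth maps $y_A:X\to\R^{n_A}$, $A\in\PA$, each of constant rank. We call $K_A(x):=\ker dy_A(x)$ the \emph{blind directions} of $A$. A smooth function $F$ on an open subset of $X$ is \emph{readable from $A$} if $dF$ vanishes on $K_A$, that is, if $F$ is locally a function of $y_A$.
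\end{definition}

For finitely many smooth experiments, the ranks are constant on each component of a dense open set of states. Two systems are \emph{isomorphic} at given states if a local diffeomorphism maps the first state to the second and the blind directions of each action onto those of the same action. They then obey the same laws, up to a local reparameterization of the state and of each outcome.

\begin{definition}\label{def:block}
A \emph{block AIR} on a connected open set $U\subseteq X$ is a diffeomorphism
\[
z=(z_1,\dots,z_r):U\to Z\subseteq\R^{d_1}\times\dots\times\R^{d_r},\qquad d_i\ge1,
\]
onto an open set $Z$, together with smooth constant-rank \emph{filters} $\pi_{A,i}$ on $Z_i:=z_i(U)$, such that, in the coordinates $z$,
\begin{equation}\label{eq:split}
K_A(z)=K_{A,1}(z_1)\oplus\dots\oplus K_{A,r}(z_r),\qquad K_{A,i}:=\ker d\pi_{A,i},
\end{equation}
for all $A\in\PA$. The $i$-th \emph{block} is the system $Z_i$ with experiments $\pi_{A,i}$. For a set $S$ of blocks, we write $z_S:=(z_i)_{i\in S}$.
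\end{definition}

By the constant rank theorem, \eqref{eq:split} says that the outcome and the filtered blocks locally determine each other. It holds whenever
\begin{equation}\label{eq:model}
y_A=\phi_A\big(\pi_{A,1}(z_1),\dots,\pi_{A,r}(z_r)\big)
\end{equation}
with a smooth decoder $\phi_A$ and a bottleneck of minimal width, meaning that the filters output $\rank dy_A$ numbers in total. The decoder may mix the blocks arbitrarily.

If all $d_i=1$, then each filter either passes its neuron or discards it, so action $A$ reads a set $I_A$ of neurons. This is the smooth, locally invertible form of the minAIRs of \citet{air}, except that we keep neurons which no action reads. We use the word minAIR in this sense. At the other extreme, any chart is a block AIR with a single block. We are interested in representations that cannot be split further.

\begin{definition}\label{def:prime}
A system is \emph{prime} at a state if no neighborhood of that state has a block AIR with two or more blocks. A block AIR $z$ is \emph{prime at $x_0$} if each block $Z_i$ is prime at $z_i(x_0)$.
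\end{definition}

\begin{example}\label{ex:prime}
Every minAIR is prime. In Example~\ref{ex:data}, $c_i=(m_i,q_i)$ is a block AIR. It is prime, because the blind directions of a particle are three distinct lines, whereas a plane that splits allows only two. However, for any invertible matrix $M$,
\[
z_i=\Big(\sum_jM_{ij}\log m_j,\ \sum_jM_{ij}\log q_j\Big)
\]
is a prime block AIR as well. Its filters are the two coordinates of $z_i$ and their difference.
\end{example}

\paragraph{Unique decomposition.}
The two representations in Example~\ref{ex:prime} differ, but they have the same number of blocks, and their blocks obey the same laws. This is always the case.

\begin{theorem}\label{thm:unique}
Consider any system and any state $x_0$.
\begin{enumerate}
\item Every block AIR around $x_0$ can be refined, on a smaller neighborhood, to one that is prime at $x_0$.
\item If $c$ and $z$ are prime at $x_0$, then they have the same number $r$ of blocks. The blocks of $z$ can be numbered so that, for every $k$, the blocks $C_k$ and $Z_k$ are isomorphic at $c_k(x_0)$ and $z_k(x_0)$, and $(z_1,\dots,z_k,c_{k+1},\dots,c_r)$ is a block AIR near $x_0$.
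\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:unique}. The Theorem shows that the number of subsystems, their dimensions and their laws are determined by the experiments. It also shows that greedy splitting has no dead ends, as every sequence of splits ends in the same list of primes. In particular, a minAIR exists near $x_0$ if and only if one, and then every, such sequence ends in single neurons. The data of Example~\ref{ex:data} therefore admit no minAIR, but they do reveal that there are $N$ particles.

\paragraph{Disentanglement in prime AIRs.}
We next ask when blocks are recovered as functions of the state, and not only up to isomorphism. Fix a block AIR $c$ on $X$, which plays the role of the ground truth.

\begin{definition}\label{def:ident}
A set $S$ of blocks of $c$ is \emph{identifiable} if the following holds. For every connected open $U\subseteq X$ and every block AIR $z$ on $U$ that is prime at some state, there is a set $S'$ of blocks of $z$ with $\ker dz_{S'}=\ker dc_S$ on all of $U$.
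\end{definition}

The obstruction to identifiability is a particular kind of symmetry. A \emph{symmetry} of a system is a smooth vector field $\xi$ on an open set such that $[\xi,K_A]\subseteq K_A$ for all $A$. Equivalently, its local flow preserves all blind directions. Equivalently again, $\xi F$ is readable from $A$ whenever $F$ is.

\begin{definition}\label{def:leak}
Block $j$ of $c$ \emph{leaks into} block $i\ne j$ if, on some product of open balls in $(c_i,c_j)(X)$, there is a smooth map $\xi(u,v)\in\R^{d_i}$ with $\partial_v\xi\not\equiv0$ such that
\begin{enumerate}
\item[(a)] for each $v$, the vector field $\xi(\cdot,v)$ is a symmetry of block $i$;
\item[(b)] $\partial_v\xi(u,v)$ maps $K_{A,j}(v)$ into $K_{A,i}(u)$, for all $A$, $u$ and $v$.
\end{enumerate}
\end{definition}

Taking brackets with sections of $K_{A,i}$ and of $K_{A,j}$ shows that (a) and (b) hold exactly when $(\xi,0)$ is a symmetry of the two blocks together. In words, a leak moves block $i$ by an amount that depends on block $j$, in a way that every decoder can absorb. Both conditions are linear in $\xi$ and involve only the filters of two blocks.

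\begin{theorem}\label{thm:ident}
A set $S$ of blocks of $c$ is identifiable if and only if no block outside $S$ leaks into a block in $S$.

In that case, let $z$ be a block AIR on $U$ that is prime at $x_0$, and let $S'$ be as in Definition~\ref{def:ident}. If $c(U)$ is convex, then $z_{S'}=g(c_S)$ on $U$ for a local diffeomorphism $g$, which is a diffeomorphism onto $z_{S'}(U)$ if $z(U)$ is convex too. If $S=\{i\}$ and block $i$ is prime at $c_i(x_0)$, then $S'$ is a single block.
\end{theorem}

The proof is given in Appendix~\ref{app:ident}. The positive direction is global: primality at one state gives disentanglement on the whole domain. The converse is local: a leak produces an entangled prime AIR on some open set, which we do not claim extends to $X$. A learner does not need to verify primality, since it suffices to use enough blocks.

\begin{corollary}\label{cor:full}
Suppose that $c$ has $r$ blocks, is prime at some state, has no leaks, and that $c(X)$ is convex. Then every block AIR $z$ on $X$ with at least $r$ blocks has exactly $r$. After renumbering, $z_i=g_i(c_i)$ on $X$ for local diffeomorphisms $g_i$.
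\end{corollary}

\begin{proof}
By Theorem~\ref{thm:unique}, a prime refinement of $z$ at that state has $r$ blocks. So $z$ has $r$ blocks and is prime there. Apply Theorem~\ref{thm:ident} to each set $\{i\}$.
\end{proof}

\begin{example}\label{ex:minair}
Let $c$ be a minAIR in which every neuron is read by some action. If some action reads neuron $i$ but not neuron $j$, then (b) forces $\partial_v\xi=0$. Otherwise, $\xi(u,v)=v$ is a leak. Hence $S$ is identifiable exactly when it contains $\bigcap_{A:\,i\in I_A}I_A$ for each $i\in S$, that is, when it is a union of intersections of the sets $I_A$. For smooth maps, this recovers the intersection rule of \citet{air} and \citet{yao}, and shows that the rule cannot be improved. Two neurons can be individually identifiable only if the sets of actions reading them are incomparable. By Sperner's theorem, $n$ actions therefore isolate at most $\binom{n}{\lfloor n/2\rfloor}$ neurons of a minAIR.
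\end{example}

\paragraph{Generic laws.}
Larger prime blocks are not subject to such a bound. Assume that there are finitely many actions, and that the filters of block $i$ are submersions $\pi_{A,i}:C_i\to\R^{k_{A,i}}$. We call a filter \emph{lossy} if $k_{A,i}<d_i$, and count the numbers recorded by the lossy filters,
\[
\kappa_i:=\sum_{A:\ k_{A,i}<d_i}k_{A,i}.
\]
A property holds for \emph{generic} filters if it holds on a residual, hence dense, set of such tuples of submersions in the Whitney $C^\infty$ topology.

\begin{theorem}\label{thm:generic}
For finitely many actions and generic filters of block $i$, the following holds.
\begin{enumerate}
\item If $\kappa_i\le d_i$, then the block has a minAIR near every point of a dense open set.
\item If $\kappa_i>d_i$, then the block is prime at every point, has a minAIR near no point, and has no nonzero symmetry. Consequently, whatever the other blocks are, it is identifiable and is recovered as a single block.
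\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:generic}. The genericity condition concerns one block at a time, so the subsystems may be identical copies of each other. Two experiments with $d_i=3$ and $k_{A,i}=2$ thus identify any number of generic subsystems, and so do three experiments with $d_i=2$ and $k_{A,i}=1$. For identical copies, the threshold is also sharp for identifiability. In case (1), corresponding neurons of two copies are read by the same actions, so they leak into each other as in Example~\ref{ex:minair}.

\section{Blends: a tool for splitting systems}\label{sec:blend}

\paragraph{Background on Krull--Schmidt.}
For linear experiments and linear encoders, Theorem~\ref{thm:unique} is the Krull--Schmidt theorem for a vector space with a family of subspaces. Its classical proof rests on Fitting's lemma: an endomorphism of an indecomposable object is nilpotent or invertible~\citep{jacobson}. Applying this to a tangent space does not prove our theorems, because the tangent space of a prime system may well be decomposable (Section~\ref{sec:abstract}). We need a way to turn a splitting of a derivative into an exact splitting of a neighborhood.

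\paragraph{From blends to blocks.}
Given a block AIR and two nearby states, we can form a third state that takes some blocks from the first and the remaining blocks from the second. Such \emph{crossovers} are the decomposition functions of \citet{cjt}. They are special cases of the following notion.

\begin{definition}\label{def:blend}
A \emph{blend} at $x_0$ is a smooth map $f$ from a neighborhood of $(x_0,x_0)$ in $X\times X$ to $X$ such that $f(x,x)=x$ and
\[
df\big(K_A(x)\oplus K_A(x')\big)\subseteq K_A\big(f(x,x')\big)\qquad\text{for all }A,\ x,\ x'.
\]
Its \emph{weight} is the derivative $T:=\partial_xf(x_0,x_0)$ in the first argument.
\end{definition}

In words, the outcome of each experiment on the blended state depends only on its outcomes on the two given states. The weight of a crossover is a projector. A general blend has an arbitrary weight and satisfies no identity other than $f(x,x)=x$. Nevertheless, it yields an exact splitting.

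\begin{theorem}\label{thm:blend}
Let $T$ be the weight of a blend at $x_0$.
\begin{enumerate}
\item If $T$ has eigenvalues on both sides of the line $\operatorname{Re}\lambda=\frac12$ and none on it, then there is a block AIR with two blocks near $x_0$.
\item If the system is prime at $x_0$, then $T$ is nilpotent or invertible.
\end{enumerate}
\end{theorem}

\paragraph{Why does a blend split the system?}
The proof is given in Appendix~\ref{app:blend}; we describe the idea here. Given $x$ near $x_0$, we look for a two-sided sequence of states $(w_n)_{n\in\mathbb Z}$ near $x_0$ with
\[
f(w_0,w_1)=x,\qquad f(w_n,w_{n+1})=x_0\quad\text{for all }n\ne0.
\]
The spectral assumption makes this problem uniquely solvable, much as in the sequence-space proof of the stable manifold theorem by \citet{irwin}. The two halves $(w_n)_{n\le0}$ and $(w_n)_{n\ge1}$ interact only through the first equation. Hence the left half of one solution and the right half of another again form a solution. The two halves are the two blocks of $x$.

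\section{Worked experiments}\label{sec:examples}

Physical laws are rarely generic, so we now apply Theorem~\ref{thm:ident} to explicit ones. In each case the outcomes have the form \eqref{eq:model}, with arbitrary unknown smooth embeddings $\phi_A$, and the ground-truth latent space is open and convex. We use two tests.

\begin{lemma}\label{lem:test}
Suppose that block $j$ leaks into block $i$.
\begin{enumerate}
\item For some $(u,v)$, a nonzero linear map sends $K_{A,j}(v)$ into $K_{A,i}(u)$ for all $A$. If the filters are linear, this condition is also sufficient for a leak.
\item Let $\mathcal A_i$ be the set of actions $A$ such that no nonzero symmetry of block $i$ takes all its values in $K_{A,i}$. Then some nonconstant function on a ball in block $j$ is readable from every $A\in\mathcal A_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), take $\partial_v\xi(u,v)$ at a point where it is nonzero. Conversely, for linear filters, such a map $L$ gives the leak $\xi(u,v)=Lv$. For (2), let $A\in\mathcal A_i$ and $w\in K_{A,j}(v)$. The field $\partial_v\xi(\cdot,v)w$ is a symmetry by differentiating (a), and takes values in $K_{A,i}$ by (b). So it vanishes. Hence, for each $u$, all components of $v\mapsto\xi(u,v)$ are readable from $A$, and for some $u$ one of them is nonconstant.
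\end{proof}

\subsection{Abstract experiment}\label{sec:abstract}

Consider $N$ blocks $(a,b,t)\in\R^3$, each describing a line with a marked point. There are two actions. The first sees the line and the second sees the point:
\[
\pi_1(a,b,t)=(a,b),\qquad \pi_2(a,b,t)=(t,\,a+bt).
\]
The blind directions are spanned by $\eta_1=\partial_t$ and $\eta_2=\partial_b-t\,\partial_a$. The fields $\eta_1$, $\eta_2$ and $[\eta_1,\eta_2]=-\partial_a$ are linearly independent, and this remains true for any other generators of the two line fields.

Each block is prime. Indeed, in a splitting into two parts, each line field would have a generator that lies in one part and depends only on that part. Generators in different parts commute, and generators in the same part have their bracket in that part. Both contradict the independence.

There are no leaks. If $\alpha\eta_1$ is a symmetry, then $[\alpha\eta_1,\eta_2]=\alpha[\eta_1,\eta_2]-(\eta_2\alpha)\eta_1$ is a multiple of $\eta_2$, so $\alpha=0$. The same holds with the indices exchanged, so $\mathcal A_i=\{1,2\}$. A function readable from both actions is annihilated by $\eta_1$, $\eta_2$ and their bracket, and is therefore locally constant. Lemma~\ref{lem:test}(2) now excludes leaks.

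By Corollary~\ref{cor:full}, these two experiments identify all $N$ blocks. Note that they share no quantity, so an intersection rule identifies nothing, and that each of them depends on every block. Moreover, at a single state, $K_1$ and $K_2$ are merely two independent subspaces. The tangent space therefore splits into lines, and first derivatives at that state do not reveal the blocks.

\subsection{Classical physics experiment}

We return to Example~\ref{ex:data}. In logarithmic coordinates, the filters can be taken linear and equal for all particles. By Lemma~\ref{lem:test}(1), every particle leaks into every other, so no nonempty proper set of particles is identifiable.

Now add a fourth experiment, which responds to the total forces $m_i+q_i$. By the first two experiments, a symmetry of one particle is locally of the form $\xi=\alpha(m)\partial_m+\gamma(q)\partial_q$. By the fourth, $\alpha(m)+\gamma(q)$ is a function of $m+q$. Hence $\alpha=km+\alpha_0$ and $\gamma=kq+\gamma_0$ for constants $k,\alpha_0,\gamma_0$. By the third,
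\[
\xi(q/m)=(\gamma_0m-\alpha_0q)/m^2
\]
is a function of $q/m$. As it is homogeneous of degree $-1$, it must vanish. So $\xi=k(m\partial_m+q\partial_q)$, which for $k\ne0$ changes both $m$ and $q$. Thus $\mathcal A_i$ contains the first two actions, and only locally constant functions are readable from both. The fourth experiment therefore removes all leaks, and every particle is identified. In Example~\ref{ex:minair}, an action separates two neurons only by reading one and not the other. Here, the particles are separated by an action that treats all of them alike.

\subsection{Quantum physics experiment}

Finally, we consider a continuous action. Take $N$ qubits in a product state, with Bloch vectors $b_i$ in the open unit disc of the equatorial plane, precessing at frequencies $\omega_i>0$. The action is a waiting time $t$ from an open interval, after which the apparatus responds to the expectation values of $\hat\sigma_x$,
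\[
\pi_{t,i}(b_i)=b_i^x\cos\omega_it+b_i^y\sin\omega_it.
\]
The decoder $\phi_t$ may depend on $t$ in any way. Each qubit has infinitely many distinct blind lines and is therefore prime. By Lemma~\ref{lem:test}(1), qubit $j$ leaks into qubit $i$ exactly when some matrix $L\ne0$ satisfies
\[
(\cos\omega_it,\ \sin\omega_it)\,L\,(-\sin\omega_jt,\ \cos\omega_jt)^{\mathsf T}=0\qquad\text{for all }t.
\]
If $\omega_i=\omega_j$, the identity matrix does. If $\omega_i\neq\omega_j$, the four products of sines and cosines in this expression span the sines and cosines of the two distinct positive frequencies $\omega_i+\omega_j$ and $|\omega_i-\omega_j|$. They are thus linearly independent, and $L=0$. Hence the identifiable sets are exactly the unions of groups of qubits with equal frequency.

\section*{Conclusion}

We have shown that smooth constant-rank experiments always define subsystems near a given state, whether or not a minAIR exists and whether the actions are discrete or continuous. These prime blocks are unique up to isomorphism. The only way in which they can fail to be disentangled is a leak, which is a solution of a linear system of differential equations involving two blocks. For finitely many generic experiments, nothing leaks into a block once its lossy filters record more numbers than its dimension.

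Several questions remain. Our encoders are smooth, whereas the intersection theorem of \citet{air} needs only continuity, and we do not know whether our theorems extend to continuous encoders. Existence is proved locally, and a system may consist of a single prime, in which case there is nothing to separate. Our results also concern exact representations. It remains to be seen how stable they are under noise, and whether a variational objective with learned block filters finds prime AIRs in practice. Lastly, leaks give a concrete target for agents that design their own experiments: a useful new action is one that keeps the blocks but violates condition (a) or (b) for a remaining leak.

\appendix

\section{Morphisms and crossovers}\label{app:morph}

In this appendix, we collect the elementary facts used in the proofs. The product of two systems has blind directions $K_A\oplus K'_A$. A \emph{morphism} is a smooth map $h$ from an open subset of one system to another with $dh(K_A)\subseteq K'_A$ for all $A$. Its domain does not depend on $A$, and neither does any neighborhood chosen in Appendices~\ref{app:morph}--\ref{app:ident}. This is why the set of actions can be infinite.

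Compositions of morphisms, constant maps and projections from a product are morphisms. A map into a product is a morphism if its components are. By counting dimensions, we also have the following.
\begin{equation}\label{eq:iso}
\parbox{0.85\textwidth}{A morphism that is a local diffeomorphism, between systems with $\dim K_A=\dim K'_A$ for all $A$, maps each $K_A$ onto $K'_A$. Its local inverses are then morphisms.}
\end{equation}

Let $z$ be a block AIR and $x$ a state. The \emph{block projectors} $Q_l(x)$ are the coordinate projectors of the tangent space $T_xX$ onto the blocks, and $Q_S:=\sum_{l\in S}Q_l$. The \emph{slice} $\iota_l$ through $x$ maps a point $u$ near $z_l(x)$ to the state with $z_l=u$ and all other blocks as at $x$. The \emph{crossover} $s_S(x',x'')$, defined for $x',x''$ near $x$, is the state whose blocks in $S$ are those of $x'$ and whose other blocks are those of $x''$. By \eqref{eq:split}, the maps $z_l$, $\iota_l$ and $s_S$ are morphisms, and $s_S$ is a blend at $x$ with weight $Q_S(x)$.

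\begin{lemma}\label{lem:compress}
Let $c$ and $z$ be block AIRs around $x_0$, with block projectors $P_i$ and $Q_l$ at $x_0$. For every set $S$ of blocks of $c$, the map $Q_lP_S|_{\im Q_l}$ is the weight of a blend of the block $Z_l$ at $z_l(x_0)$.
\end{lemma}

\begin{proof}
Take $f(u,u')=z_l\big(s_S(\iota_lu,\iota_lu')\big)$, where $s_S$ is the crossover of $c$ and $\iota_l$ is the slice of $z$ through $x_0$.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $z=(z_1,z_2)$ be a chart onto a product of two open balls centered at $0$. If $s(z,z')=(z_1,z_2')$ is a morphism, then $z$ is a block AIR.
\end{lemma}

\begin{proof}
Let $(\xi_1,\xi_2)\in K_A(z_1,z_2)$. Apply $ds$ with this vector in one argument and the zero vector in the other. This gives $(\xi_1,0)\in K_A(z_1,z_2')$ and $(0,\xi_2)\in K_A(z_1',z_2)$ for all $z'$. Hence $K_A(z)=K_{A,1}(z_1)\oplus K_{A,2}(z_2)$, where $K_{A,1}$ and $K_{A,2}$ are the kernels of the differentials of $\pi_{A,1}(z_1):=y_A(z_1,0)$ and $\pi_{A,2}(z_2):=y_A(0,z_2)$. Since $\dim K_{A,1}(z_1)+\dim K_{A,2}(z_2)$ is constant, so are both terms. Thus the filters have constant rank.
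\end{proof}

\section{Proof of Theorem~\ref{thm:blend}}\label{app:blend}

\subsection{Splitting along a blend}

We prove part (1). Work in a chart with $x_0=0\in\R^d$. Since $f(x,x)=x$, the derivative of $f$ at $(0,0)$ is $(\xi,\xi')\mapsto T\xi+(1-T)\xi'$. Write $\R^d=V_+\oplus V_-$, where $V_+$ and $V_-$ are the real invariant subspaces of $T$ belonging to the eigenvalues with real part above and below $\frac12$. Both are nonzero. Let $E$ be the projector onto $V_+$ along $V_-$.

\paragraph{Step 1: solving for a sequence.}
On a small ball in the Banach space $\ell^\infty(\mathbb Z,\R^d)$, define
\[
\Phi(w)_n:=f(w_n,w_{n+1}).
\]
This map is smooth, because each derivative of $f$ is bounded on a fixed compact neighborhood of $(0,0)$. We have $\Phi(0)=0$ and $L:=D\Phi(0)=T+(1-T)\sigma$, where $(\sigma w)_n=w_{n+1}$.

The inequality $\operatorname{Re}\lambda>\frac12$ is equivalent to $|1-\lambda|<|\lambda|$. So $M_+:=T^{-1}(1-T)$ on $V_+$ and $M_-:=(1-T)^{-1}T$ on $V_-$ are well defined and have spectral radius less than $1$. On sequences in $V_+$ and in $V_-$, respectively,
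\[
L=T(1+M_+\sigma),\qquad L=(1-T)\sigma(1+M_-\sigma^{-1}).
\]
Since $\sigma$ is an isometry that commutes with $M_\pm$, both operators are invertible by Neumann series. Hence $L$ is invertible.

Put $\Lambda:=2\|L^{-1}\|$. Choose $\varepsilon>0$ with $\|D\Phi(w)-L\|\le1/\Lambda$ for $\|w\|\le\varepsilon$, and put $\delta:=\varepsilon/\Lambda$. For $\|b\|<\delta$, the map $w\mapsto w-L^{-1}(\Phi(w)-b)$ is a $\frac12$-contraction of the closed $\varepsilon$-ball into its interior. Therefore:
\begin{equation}\label{eq:unique}
\parbox{0.85\textwidth}{For $\|b\|<\delta$, the equation $\Phi(w)=b$ has exactly one solution with $\|w\|\le\varepsilon$, and it depends smoothly on $b$. For $\|w\|\le\varepsilon$, the operator $D\Phi(w)$ is invertible and $\|D\Phi(w)^{-1}\|\le\Lambda$.}
\end{equation}
Let $e(x)$ be the sequence with entry $x$ at $n=0$ and zeros elsewhere. For $|x|<\delta$, let $G(x)=(G_n(x))_{n}$ be the solution of $\Phi(w)=e(x)$. Note that $G(0)=0$.

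\paragraph{Step 2: each $G_n$ is a morphism.}
Fix $A$, a point $x$ with $|x|<\delta$, and $\xi\in K_A(x)$. For $N\ge1$, let $b^N$ and $\theta^N$ be the sequences with entries $x$ and $\xi$, respectively, at the multiples of $N$, and zeros elsewhere. Let $w^N$ solve $\Phi(w^N)=b^N$. As $\Phi$ commutes with $\sigma$, uniqueness shows that $w^N$ is $N$-periodic.

Since $f$ is a morphism, $D\Phi(w^N)$ maps
\[
\{\eta\ N\text{-periodic}:\ \eta_n\in K_A(w^N_n)\}\quad\text{into}\quad\{\theta\ N\text{-periodic}:\ \theta_n\in K_A(b^N_n)\}.
\]
This map is injective by \eqref{eq:unique}, and both spaces have dimension $N\dim K_A$. So it is onto. Hence $\theta^N=D\Phi(w^N)\eta^N$ for some $\eta^N$ with $\eta^N_n\in K_A(w_n^N)$ and $\|\eta^N\|\le\Lambda|\xi|$.

Along a subsequence $N\to\infty$, the bounded sequences $w^N$ and $\eta^N$ converge entrywise to bounded sequences $w$ and $\eta$, with $\|w\|\le\varepsilon$. Each entry of $\Phi$ and of $D\Phi$ involves only two neighboring entries of its arguments. So the limits satisfy $\Phi(w)=e(x)$ and $D\Phi(w)\eta=e(\xi)$. By \eqref{eq:unique}, $w=G(x)$ and $\eta=DG(x)\xi$. Since $dy_A$ is continuous, $dG_n(x)\xi=\eta_n\in K_A(G_n(x))$, as claimed.

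\paragraph{Step 3: splicing.}
Define the morphism
\[
s(x,x'):=f\big(G_0(x),G_1(x')\big).
\]
By the definition of $G$, we have $s(x,x)=x$. Let $x,x'$ be so small that $|s(x,x')|<\delta$, and let $w$ be the sequence with $w_n=G_n(x)$ for $n\le0$ and $w_n=G_n(x')$ for $n\ge1$. Then $\|w\|\le\varepsilon$ and $\Phi(w)=e(s(x,x'))$. By uniqueness, $w=G(s(x,x'))$. In particular, $G_0(s(x,x'))=G_0(x)$ and $G_1(s(x,x'))=G_1(x')$, so that
\begin{equation}\label{eq:band}
s\big(s(x,x'),0\big)=s(x,0),\qquad s\big(0,s(x,x')\big)=s(0,x').
\end{equation}

\paragraph{Step 4: the chart.}
We first compute $\partial_xs(0,0)=T\,dG_0(0)$ by solving $L\eta=e(\xi)$. For $\xi\in V_+$, the bounded solution is $\eta_{-n}=(-M_+)^nT^{-1}\xi$ for $n\ge0$, with all other entries zero. For $\xi\in V_-$, it is $\eta_{n+1}=(-M_-)^n(1-T)^{-1}\xi$ for $n\ge0$, with all other entries zero. So $T\eta_0=\xi$ in the first case and $T\eta_0=0$ in the second. Thus $\partial_xs(0,0)=E$, and $s(x,x)=x$ gives $\partial_{x'}s(0,0)=1-E$.

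Now set
\[
\chi(x):=E\,s(x,0)+(1-E)\,s(0,x).
\]
Then $d\chi(0)=E^2+(1-E)^2=1$, so $\chi$ is a chart near $0$. By \eqref{eq:band},
\[
\chi\big(s(x,x')\big)=E\chi(x)+(1-E)\chi(x').
\]
In the coordinates $z_1=E\chi\in V_+$ and $z_2=(1-E)\chi\in V_-$, the morphism $s$ is therefore $(z,z')\mapsto(z_1,z_2')$. Lemma~\ref{lem:swap}, applied on a small product of balls, completes the proof of part (1). \qed

\subsection{Weights on a prime system}

We prove part (2). Let $\mathcal T$ be the set of weights of blends at $x_0$. If $f$ and $g$ are blends with weights $T$ and $T'$, then $f(x',x)$ and $f(g(x,x'),x')$ are blends with weights $1-T$ and $TT'$. So $\mathcal T$ is closed under products and under $T\mapsto1-T$.

We claim that no $T\in\mathcal T$ has both an eigenvalue of modulus less than $1$ and an eigenvalue of modulus at least $1$. By simultaneous Diophantine approximation, there are arbitrarily large $N$ such that $|\arg\mu^N|<\pi/4$ for all nonzero eigenvalues $\mu$ of $T$. For large such $N$, we have $\operatorname{Re}\mu^N<\frac12$ if $|\mu|<1$, and $\operatorname{Re}\mu^N>\cos(\pi/4)>\frac12$ if $|\mu|\ge1$. If both kinds occurred, part (1) applied to $T^N$ would contradict primality. This proves the claim.

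Suppose now that $T\in\mathcal T$ is neither nilpotent nor invertible, so that it has eigenvalues $0$ and $\lambda\ne0$. By the claim, $|\lambda|<1$. Choose $N\geq1$ with $\lambda^N=\rho e^{i\vartheta}$, $0<\rho<1$ and $|\vartheta|<\pi/4$. Then $|1-\lambda^N|^2=1-\rho(2\cos\vartheta-\rho)<1$. So $1-T^N\in\mathcal T$ has the eigenvalue $1$ and an eigenvalue of modulus less than $1$, contradicting the claim. \qed

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

For part (1), split any block that is not prime at $x_0$, and shrink the neighborhood. The result still satisfies \eqref{eq:split}. Since there can be at most $d$ blocks, this process terminates.

For part (2), we follow the classical exchange argument, with Theorem~\ref{thm:blend} in place of Fitting's lemma. Let $c$ have $r$ blocks, and let $Q_l$ be the block projectors of $z$ at $x_0$. Suppose that, for some $k\le r$,
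\[
w:=(z_1,\dots,z_{k-1},c_k,\dots,c_r)
\]
is a block AIR near $x_0$, with the filters inherited from $z$ and $c$. This holds for $k=1$. Let $P$ be the projector of $w$ onto its $k$-th block at $x_0$, and let $V:=\im P$.

We have $\sum_lPQ_l|_V=1_V$. For $l<k$, the differential $dz_l$ vanishes on $V$, so $Q_l|_V=0$. Hence $z$ has a block $l\ge k$ with $\tr(PQ_l|_V)\ne0$. Renumber so that $l=k$, and put $W:=\im Q_k$. The maps
\[
PQ_k|_V\qquad\text{and}\qquad Q_kP|_W
\]
have the same nonzero trace, so neither is nilpotent. By Lemma~\ref{lem:compress}, they are weights of blends of the prime blocks $C_k$ and $Z_k$. By Theorem~\ref{thm:blend}(2), both are invertible. Therefore $Q_k|_V:V\to W$ and $P|_W:W\to V$ are linear isomorphisms.

Let $a:C_k\to Z_k$ be the $k$-th slice of $w$ through $x_0$ followed by $z_k$. Let $b:Z_k\to C_k$ be the $k$-th slice of $z$ through $x_0$ followed by $c_k$. These are locally defined morphisms with derivatives $Q_k|_V$ and $P|_W$, so both are local diffeomorphisms. It follows that, for every $A$, the blind directions of $C_k$ and $Z_k$ have the same dimension. By \eqref{eq:iso}, $a$ is an isomorphism.

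Finally, $w':=(z_1,\dots,z_k,c_{k+1},\dots,c_r)$ is a morphism into $Z_1\times\dots\times Z_k\times C_{k+1}\times\dots\times C_r$. This product has dimension $d$, and its blind directions have the same dimensions as those of $X$. The kernel of $dw'(x_0)$ is $V\cap\ker Q_k=0$. By \eqref{eq:iso}, $w'$ is a block AIR near $x_0$, which completes the induction step. After $r$ steps, $(z_1,\dots,z_r)$ is a chart, so $z$ has no further blocks. \qed

\section{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

\subsection{From finite mixing to leaks}

We first show that any finite mixing of one block into another is witnessed by a leak.

\begin{lemma}\label{lem:shear}
Let $i\ne j$ and $(u_0,v_0)\in(c_i,c_j)(X)$. Let $h$ be a morphism from a neighborhood of $(u_0,v_0)$ in $C_i\times C_j$ to $C_i$, with $h(u,v_0)=u$. If block $j$ does not leak into block $i$, then $\partial_vh(u_0,v_0)=0$.
\end{lemma}

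\begin{proof}
We work on small products of balls around $(u_0,v_0)$. By \eqref{eq:iso}, each $g_v:=h(\cdot,v)$ is a local isomorphism of $C_i$, and $\Sigma(u,v):=(g_v(u),v)$ is a local isomorphism of $C_i\times C_j$. Write $\partial_k$ for the derivative in the $k$-th coordinate of $v$, and define
\[
\omega_k(u,v):=(\partial_kh)\big(g_v^{-1}(u),v\big),\qquad\text{so that}\qquad\Sigma_*\partial_k=\partial_k+\omega_k.
\]
These fields have three properties.
\begin{enumerate}
\item[(i)] Each $\omega_k(\cdot,v)$ is a symmetry of $C_i$. Indeed, if $F$ is readable from $A$, then so is $F\circ g_{v+te_k}\circ g_v^{-1}$, where $e_k$ is the $k$-th unit vector, and hence so is its derivative $\omega_kF$ at $t=0$.
\item[(ii)] If $w\in K_{A,j}(v)$, then $\sum_kw_k\,\omega_k(u,v)\in K_{A,i}(u)$, because $h$ is a morphism.
\item[(iii)] $\partial_k\omega_l-\partial_l\omega_k+[\omega_k,\omega_l]=0$, because the fields $\Sigma_*\partial_k$ commute.
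\end{enumerate}

Let $\eta$ be a symmetry of $C_i$, viewed as a field on the product that does not depend on $v$. Then $\Sigma_*\eta=((g_v)_*\eta,0)$ is a symmetry of the product, so it satisfies (a) and (b) of Definition~\ref{def:leak}. As there is no leak, $\partial_k(\Sigma_*\eta)=0$. Consequently,
\[
0=\Sigma_*[\partial_k,\eta]=[\partial_k+\omega_k,\Sigma_*\eta]=[\omega_k(\cdot,v),(g_v)_*\eta].
\]
For a given $v$, apply this to $\eta=(g_v^{-1})_*\omega_l(\cdot,v)$, which is a symmetry by (i). We obtain $[\omega_k,\omega_l]=0$.

By (iii), the form $\sum_k\omega_k(u,v)\,dv_k$ is then closed for each $u$. Its integral $\xi(u,v)$ along the segment from $v_0$ to $v$ therefore satisfies $\partial_k\xi=\omega_k$. Condition (a) holds for $\xi$ by (i), since an integral of symmetries is a symmetry. Condition (b) is (ii). As there is no leak, $\partial_v\xi\equiv0$. Hence $\partial_kh(u_0,v_0)=\omega_k(u_0,v_0)=0$ for all $k$.
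\end{proof}

\subsection{Sets without incoming leaks are identifiable}

Assume that no block outside $S$ leaks into a block in $S$. Let $z$ be a block AIR on $U$ that is prime at $x_0$. Write $P_i$ and $Q_l$ for the block projectors of $c$ and $z$, and put
\[
W_l:=\im Q_l,\qquad D:=\ker dc_S=\ker P_S.
\]

\paragraph{Step 1: $D$ is invariant under every $Q_l$.}
Fix $x\in U$, $i\in S$ and $j\notin S$, and let $(u_0,v_0):=(c_i(x),c_j(x))$. Let $\iota(u,v)$ be the state with $c_i=u$, $c_j=v$ and all other blocks of $c$ as at $x$. With the crossover $s_{\{l\}}$ of $z$, define
\[
h(u,v):=c_i\Big(s_{\{l\}}\big(\iota(u,v),\,\iota(u,v_0)\big)\Big).
\]
This is a morphism with $h(u,v_0)=u$ and $\partial_vh(u_0,v_0)=P_iQ_l|_{\im P_j}$. By Lemma~\ref{lem:shear}, $P_iQ_lP_j=0$ at $x$. Since this holds for all $i\in S$ and $j\notin S$, we have $Q_lD\subseteq D$. Therefore
\begin{equation}\label{eq:D}
D=\bigoplus_l\,(D\cap W_l)\qquad\text{on }U.
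\end{equation}
The integer $\dim(D\cap W_l)=\tr(Q_l|_D)$ depends continuously on $x$, so it is constant on the connected set $U$.

\paragraph{Step 2: each $D\cap W_l$ is $0$ or $W_l$.}
It suffices to check this at $x_0$. By Lemma~\ref{lem:compress} and Theorem~\ref{thm:blend}(2), the map $T:=Q_lP_S|_{W_l}$ is invertible or nilpotent. It vanishes on $D\cap W_l$, so in the first case $D\cap W_l=0$. For $w\in W_l$, Step 1 gives
\[
(1-T)w=Q_l(1-P_S)w\in D\cap W_l.
\]
In the second case $1-T$ is invertible, so $D\cap W_l=W_l$.

Let $S':=\{l:D\cap W_l=0\}$. By \eqref{eq:D}, $D=\bigoplus_{l\notin S'}W_l=\ker dz_{S'}$ on $U$. So $S$ is identifiable.

\paragraph{Step 3: the remaining assertions.}
The submersions $c_S$ and $z_{S'}$ have the same kernel. So, near each state, $z_{S'}=g(c_S)$ for a local diffeomorphism $g$. If $c(U)$ is convex, then the fibers of $c_S$ in $U$ are connected, $z_{S'}$ is constant on them, and $g$ is defined on all of $c_S(U)$. If $z(U)$ is convex too, the same argument provides an inverse of $g$.

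By \eqref{eq:split}, $dc_S$ and $dz_{S'}$ map $K_A$ onto the blind directions of the products of the blocks in $S$ and in $S'$, respectively. Hence $g$ is a local isomorphism of these products. If $S=\{i\}$ and block $i$ is prime at $c_i(x_0)$, then $S'$ must be a single block.

\subsection{A leak destroys identifiability}

Suppose that $j\notin S$ leaks into $i\in S$ through $\xi$. Choose a state $x$ with $\partial_v\xi(c_i(x),c_j(x))\ne0$. Extended by zero to the other blocks, $\xi$ is a symmetry of the whole system near $x$. In the coordinates $c$, its time-$t$ flow $\Sigma_t$ preserves all $K_A$. So $z:=\Sigma_t\circ c$ is a block AIR near $x$ for small $t$. It satisfies $z_l=c_l$ for $l\ne i$, and
\[
\frac{\partial z_i}{\partial c_j}(x)=t\,\partial_v\xi+O(t^2)\ne0
\]
for small $t\ne0$. Pick $w\in\im P_j(x)\subseteq D(x)$ with $dz_i(w)\ne0$. Then $Q_iw$ is a nonzero vector of $\im Q_i=\im P_i$, so it does not lie in $D$. Thus $D$ is not invariant under $Q_i$ at $x$.

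By Theorem~\ref{thm:unique}(1), refine $z$ to a block AIR $\tilde z$ that is prime at $x$. The projector $Q_i$ is a sum of block projectors of $\tilde z$, so it preserves $\ker d\tilde z_{S'}$ for every set $S'$. None of these kernels can therefore equal $D$, and $S$ is not identifiable. \qed

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

Write $\Omega:=C_i\subseteq\R^n$, $n:=d_i$, $\kappa:=\kappa_i$, $\pi_A:=\pi_{A,i}$ and $k_A:=k_{A,i}$. Filters with $k_A=n$ have no blind directions, so they impose no condition on splittings or symmetries. Collect the lossy filters into one map $\pi:\Omega\to\R^\kappa$. The tuples of submersions form an open set in the Whitney $C^\infty$ topology.

We use two standard facts. First, Thom's transversality theorem states that, for a submanifold $M$ of the jet space $J^N(\Omega,\R^\kappa)$, the maps whose $N$-jet is transverse to $M$ form a residual set~\citep[Chapter~II, Theorem~4.9]{gg}. If $M$ has codimension greater than $n$, the jets of such maps avoid $M$. Second, the image of a polynomial map defined on $\R^p$ is a finite union of submanifolds of dimension at most $p$~\citep[Chapter~2]{bcr}.

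\paragraph{The case $\kappa\le n$.}
The $\kappa\times n$ matrices of rank less than $\kappa$ form a finite union of submanifolds of positive codimension. By transversality, a generic $\pi$ is a submersion on a dense open set. Near a point of this set, complete the components of $\pi$ to a chart. Each lossy filter reads its own coordinates, and each other filter reads all coordinates. So this chart is a minAIR.

\paragraph{The case $\kappa>n$.}
Here necessarily $n\ge2$. We count Taylor coefficients, in the manner of \citet{poincare}. Call a point \emph{exceptional} if the block is not prime there, or if some symmetry is nonzero there. Translate such a point and its image under $\pi$ to the origin.

If the block is not prime, group its parts into two. By the constant rank theorem, there is a centered chart $\chi=(z_1,z_2)$ in which each lossy filter is
\[
\pi_A=\varphi_A\big(\rho_{A,1}(z_1),\,\rho_{A,2}(z_2)\big),
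\]
where all maps send $0$ to $0$, the $\rho_{A,l}$ are submersions, and $\varphi_A$ is a function of $k_A\le n-1$ variables.

If a symmetry $\xi$ is nonzero at the point, choose a centered chart $\chi=(t,w)\in\R\times\R^{n-1}$ with $\xi=\partial_t$. Since $\xi\pi_A$ is readable from $A$, each lossy filter locally solves
\[
\partial_t\pi_A=\bar\xi_A(\pi_A),\qquad \pi_A(0,w)=h_A(w),
\]
where $\bar\xi_A$ is a function of $k_A\le n-1$ variables and $h_A$ is a function of $n-1$ variables.

In both cases, the Taylor coefficients of $\pi$ up to order $N$ are polynomials in the Taylor coefficients up to order $N$ of $\chi$ and of at most $B$ scalar functions of at most $n-1$ variables, where $B$ does not depend on $N$. This follows from the chain rule and, in the second case, from differentiating the differential equation repeatedly. There are finitely many choices for the dimensions of the $z_l$ and the ranks of the $\rho_{A,l}$, and hence finitely many such polynomial maps.

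Put $\nu_m:=\binom{N+m}{m}$. The Taylor polynomials of order $N$ of maps $(\R^n,0)\to(\R^\kappa,0)$ form a space of dimension $\kappa(\nu_n-1)$. Those that occur at exceptional points lie in a finite union $\Theta_N$ of submanifolds of dimension at most $n\nu_n+B\nu_{n-1}$. The codimension of $\Theta_N$ is thus at least
\[
(\kappa-n)\,\nu_n-B\,\nu_{n-1}-\kappa.
\]
This tends to infinity with $N$, because $\kappa>n$ and $\nu_{n-1}/\nu_n=n/(N+n)\to0$. Fix $N$ for which it exceeds $n$. By transversality, the $N$-jet of a generic $\pi$ avoids $\Omega\times\R^\kappa\times\Theta_N$, so there are no exceptional points.

The block is therefore prime at every point and, as $n\ge2$, has a minAIR near no point. It also has no nonzero symmetry, so condition (a) of Definition~\ref{def:leak} rules out any leak into it. The last assertion of the Theorem follows from Theorem~\ref{thm:ident}. \qed

\end{document}
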